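\documentclass[12pt, a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\def \qed {\hfill \hbox {\rule [-2pt]{3pt}{6pt}}}

\title{Realization of intensity models as filtering models with a first-passage default time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Filtering models in which default is the first passage time of a hidden firm value are known to produce a default intensity. We prove a converse. Consider a Cox model whose factor is a uniformly elliptic diffusion in $\R^d$ and whose intensity is a function of the factor, bounded away from zero. Suppose that this function and the coefficients are bounded with bounded derivatives of all orders. Then the model coincides in law with a filtering model in which the factor is an observation of the firm value in independent white noise. The firm value is a Brownian motion with a random starting point and a sufficiently large constant negative drift, and the filter is a function of the current observation. The main step is a positivity theorem, global in time, for a strongly damped wave equation. Without any Markov assumption, we also characterize the models with a finite default time that can be realized by a hidden Brownian motion with a given nonpositive drift. Examples show that ellipticity, boundedness of the intensity and, for $d\ge4$, its regularity cannot be omitted from the converse.
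\end{abstract}

\section{Introduction}
Duffie and Lando \cite{DL} showed that the first passage time of a firm's value acquires an intensity when investors receive only noisy reports of that value. Kusuoka \cite{Kus} put this idea in the form of a continuous-time filtering model, and Nakagawa \cite{Nakagawa} obtained representation formulas for it. Nakashima \cite{Nakashima} expressed these formulas through the Gaussian kernel and derived the equation of the filter. \c{C}etin \cite{Cetin} established the intensity and the filtering equations for a class of diffusions with unbounded drift. All of these works start from a hidden firm value and arrive at an intensity, which is given implicitly by a filtering problem. In applications, however, one usually follows Lando \cite{Lando} and writes the intensity directly as a function of an observed factor. We ask which intensity models come from a hidden firm value.

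The inverse results known to us prescribe the law of the default time, but not the flow of information about it. Jackson, Kreinin and Zhang \cite{JKZ} obtained gamma laws by randomizing the starting point of a Brownian motion with drift. Jaimungal, Kreinin and Valov \cite{JKV} gave a criterion in terms of a Laplace transform and treated mixtures of gamma laws. Davis and Pistorius \cite{DP} obtained every continuous law by also changing the clock of the firm value. We prescribe the joint law of the default time and the whole observed process, while the firm value remains a Brownian motion with constant drift. Every fluctuation of the intensity must then be produced by learning.

First, we give a general criterion. A {\it default model} is a pair $(Y,\tau)$, where $Y$ is a c\`adl\`ag process in a Polish space and $\tau$ is a random variable in $(0,\infty)$. Put $N_t=1_{\{\tau\le t\}}$ and $\mathcal F_t=\sigma\{Y_s,N_s;\,s\le t\}$. Let $\mu\ge0$. We call the model {\it $\mu$-realizable} if some filtered space $(\Omega,\mathcal B,P,\{\mathcal B_t\})$ carries a copy of $(Y,\tau)$ with $Y$ adapted, a $\mathcal B_t$-Brownian motion $B$ and a $\mathcal B_0$-measurable $X_0>0$, such that
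\begin{equation}\label{X}
X_t=X_0+B_t-\mu t,\qquad \tau=\inf\{t>0;\ X_t=0\}.
\end{equation}
Let $\psi(\theta)=\mu\theta+\theta^2/2$. Let $\mathcal C_\mu$ be the set of probability laws on $(0,\infty)$ with a density $f$ such that
\begin{equation}\label{CM}
v\mapsto v^{-3/2}e^{\mu^2/(2v)}f(1/v)\quad\mbox{is completely monotone on }(0,\infty).
\end{equation}

\begin{thm}\label{th1}
A default model is $\mu$-realizable if and only if, for each $t\ge0$, the conditional law of $\tau-t$ given $\mathcal F_t$ belongs to $\mathcal C_\mu$ almost surely on $\{\tau>t\}$. In that case it is $\mu'$-realizable for all $\mu'\ge\mu$, and every $\mu$-realization has the same filter, given by
\begin{equation}\label{filter}
E[e^{-\theta X_{t\wedge\tau}}|\mathcal F_t]=E[e^{-\psi(\theta)(\tau-t)^+}|\mathcal F_t],\qquad\theta\ge0.
\end{equation}
\end{thm}

Thus a Brownian firm value restricts the shape of the term structure at each date, and imposes no further restriction on its dynamics.

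Second, we consider Cox models, for which we obtain our main result. The {\it Cox model} with factor $Y$ and intensity function $\lambda$ is defined by
\begin{equation}\label{cox}
P[\tau>t\,|\,Y_s,\ s\ge0]=e^{-\Lambda_t},\qquad\Lambda_t=\int_0^t\lambda(Y_s)ds.
\end{equation}
Let the factor be the diffusion in $\R^d$, $d\ge1$, given by
\begin{equation}\label{Y}
dY_t=\sigma(Y_t)dW_t+b(Y_t)dt,\qquad Y_0=y_0,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives, and assume the following.

\medskip\noindent
(A) $\sigma,b,\lambda\in C_b^\infty$, the matrix $a=\sigma\sigma^*$ is uniformly positive definite, and $\inf\lambda>0$.

\medskip\noindent
Let $A=\frac12\sum a^{ij}\partial_i\partial_j+\sum b^i\partial_i-\lambda$, acting on the variable $y$.

\begin{thm}\label{th2}
Assume {\rm (A)}. There is $\mu_0>0$, depending only on $\sigma,b,\lambda$, such that the following hold for every $\mu\ge\mu_0$.\\
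{\rm (1)} The problem
\begin{equation}\label{wave}
\frac12\frac{\partial^2p}{\partial x^2}+\mu\frac{\partial p}{\partial x}=Ap,\qquad p(0,y)=0,\qquad\frac{\partial p}{\partial x}(0,y)=2\lambda(y)
\end{equation}
has a smooth solution on $[0,\infty)\times\R^d$ such that each $p(\cdot,y)$ is a strictly positive probability density on $(0,\infty)$. The functions $p$ and $\partial_xp$ are bounded, and $|\nabla_yp|+|\nabla_y^2p|\le Cp$.\\
{\rm (2)} Define a bounded function $h$ by
$$h(x,y)=b(y)+a(y)\nabla_y\log p(x,y)\quad(x>0),\qquad h(0,y)=b(y).$$
Let $X_0$, $B$ and $W$ be independent, with $X_0$ of density $p(\cdot,y_0)$. Define $X$ and $\tau$ by {\rm(\ref{X})}, and let
\begin{equation}\label{obs}
dY_t=\sigma(Y_t)dW_t+h(X_{t\wedge\tau},Y_t)dt,\qquad Y_0=y_0.
\end{equation}
Then $(Y,\tau)$ has the law of the Cox model {\rm(\ref{cox})}, {\rm(\ref{Y})}. In particular, $N_t-\int_0^{t\wedge\tau}\lambda(Y_s)ds$ is an $\mathcal F_t$-martingale.\\
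{\rm (3)} In this model, $P[X_t\in dx|\mathcal F_t]=p(x,Y_t)dx$ on $\{\tau>t\}$.
\end{thm}

Equations (\ref{X}) and (\ref{obs}) form a filtering model of the type studied in \cite{Nakagawa,Nakashima}, with no sub-system. We allow a random $X_0$, which is needed for a positive intensity at time zero, and a jump of $h$ at $x=0$, which matters only after default. No statistical test based on $(Y,\tau)$ can distinguish this model from the Cox model, and by (3) its filter is finite dimensional. Some lower bound on $\mu$ is unavoidable: (\ref{CM}) makes $t^{3/2}e^{\mu^2t/2}f(t)$ nondecreasing, which forces $\mu^2\ge2\inf\lambda$.

Third, we give explicit bounds on $\mu$ in two cases and examine the role of (A).

\begin{thm}\label{th3}
In {\rm(1)} and {\rm(2)}, let $\mu>0$ and let $\lambda$ be bounded and Borel with $\inf\lambda>0$.\\
{\rm (1)} If $Y$ is a Markov chain on a countable set with jump rates $r(y)$, and $\mu^2\ge2\sup(r+\lambda)$, then the Cox model is $\mu$-realizable.\\
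{\rm (2)} Let $d\le3$ and $dY_t=dW_t+\nabla V(Y_t)dt$, where $V\in C^2$ has bounded first and second derivatives. If $\mu^2\ge\sup(2\lambda+|\nabla V|^2+\Delta V)$, then the Cox model is $\mu$-realizable.\\
{\rm (3)} The following Cox models are not $\mu$-realizable for any $\mu$.
\begin{itemize}
\item[{\rm (a)}] $d\ge4$, $Y=W$ and $\lambda(y)=1+1_{\{|y|<1\}}$.
\item[{\rm (b)}] $Y_t=t$ and $\lambda(y)=2+\cos y$.
\item[{\rm (c)}] $d=1$, $Y=W$ and $\lambda(y)=1+y^2$; or $Y$ a Cox--Ingersoll--Ross process with positive parameters and $\lambda(y)=y$.
\end{itemize}
In {\rm(c)}, realization remains impossible if the drift $-\mu$ is replaced by any bounded progressively measurable process.
\end{thm}

The passage from (1) to (2) and (3) in Theorem \ref{th2} is an intertwining in the sense of Rogers and Pitman \cite{RP}. Pal and Shkolnikov \cite{PS} showed that positive solutions of hyperbolic equations yield intertwined diffusions, and the form of $h$ is theirs. Their general theorem takes the positive solution as a hypothesis. The coupling in the proof of Theorem \ref{th1} follows Diaconis and Fill \cite{DF}, and the statement is related to the filtered martingale problems of Kurtz \cite{Kurtz}.

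The main difficulty is Theorem \ref{th2}(1). Equation (\ref{wave}) is a damped wave equation in which $x$ plays the role of time. Such equations do not preserve positivity in general when $d\ge2$; see Henderson and Souganidis \cite{HS}. Convergence to a heat equation as $\mu\to\infty$ gives positivity only for bounded $x/\mu$, and (A) provides no spectral gap with which to go further. We instead split many independent summands off the default time and estimate the resulting integrals at a saddle point. This is done in Section \ref{sec:2}. Section \ref{sec:3} proves Theorems \ref{th1} and \ref{th3}, and Section \ref{sec:4} completes the proof of Theorem \ref{th2}.

\section{Evaluation of contour integrals}\label{sec:2}
We assume (A) in this section. For $Y$ solving (\ref{Y}) from $y$ and for real $g\in C_b^\infty$, let
$$S_tg(y)=E[e^{-\Lambda_t}g(Y_t)],\qquad R_g(z,y)=\int_0^\infty e^{-zt}S_tg(y)dt,\quad\re z>0.$$
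Then $S_t\lambda(y)$ is the density of $\tau$ in the Cox model. A hat denotes a Laplace transform. Constants may depend on the coefficients and on $g$, but not on $y$ or on the variables $s$ and $\ep$ introduced below.

\begin{prop}\label{resolvent}
There are $c_0>0$ and $C_0\ge1$ such that, with
$$D=\{z;\ \re z+c_0(\im z)^2>C_0\},$$
the function $R_g(\cdot,y)$ extends holomorphically to $D\cup\{\re z>0\}$ for every $g\in C_b^\infty$. On $D\times\R^d$, it is bounded together with each of its $y$-derivatives, and
\begin{equation}\label{resid}
AR_g=R_{Ag}=zR_g-g,\qquad|R_g-g/z|\le C|z|^{-2}.
\end{equation}
The last bound also holds for each $y$-derivative of $R_g-g/z$.
\end{prop}
{\it Proof.}
Fix $y_*$ and let $w(y)=\exp(-\sqrt{1+|y-y_*|^2})$. On $L^2(w\,dy)$, the operator $-A$ is associated with the closed sectorial form
$$\mathcal E(u,v)=\int\Big(\frac12a\nabla u\cdot\nabla\bar v+(\tilde b\cdot\nabla u)\bar v+\lambda u\bar v\Big)w\,dy,\qquad u,v\in H^1(w\,dy),$$
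where $\tilde b=\frac12\operatorname{div}a+\frac12a\nabla\log w-b$ is bounded uniformly in $y_*$. Different points $y_*$ give equivalent norms and the same operator. For $\|u\|=1$,
$$\re\mathcal E(u,u)\ge c\|\nabla u\|^2-C,\qquad|\im\mathcal E(u,u)|\le C\|\nabla u\|.$$
So the numerical range of $A$ lies in a parabola $\{\re z+2c_0(\im z)^2\le C\}$. With $C_0=C+1+2c_0$, the set $D$ is at distance at least one from this parabola. Hence $(z-A)^{-1}$ exists on $D$ and has norm at most one \cite[Theorems V.3.2 and VI.2.1]{Kato}.

Let $v=(z-A)^{-1}g$. Since $g$ is in the domain of every power of $A$, we have $\|A^kv\|\le\|A^kg\|$ for all $k$. Interior elliptic estimates on the unit ball about $y_*$ and the Sobolev embedding bound each derivative of $v$ at $y_*$, uniformly in $y_*$ and $z\in D$. They also show that $v(y)$ is holomorphic in $z$. For real $z>C_0$ we have $v=R_g$ by the Feynman--Kac formula. As $D\cap\{\re z>0\}$ is connected, this gives the extension and the identities in (\ref{resid}). Applying them twice gives $R_g-g/z=z^{-2}(Ag+R_{A^2g})$.
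\qed

\medskip
For $0\le\ep\le c_0/8$, let $z_\ep(\theta)=\theta+\ep\theta^2$. If $\theta=\alpha+i\eta$ and $\ep\alpha\ge-1/4$, then $|\im z_\ep|\ge|\eta|/2$, $|1+\ep\theta|\ge3/4$ and $|1+2\ep\theta|\le2|1+\ep\theta|$. Therefore
\begin{equation}\label{z}
\begin{gathered}
\re z_\ep\ge\alpha-\ep\eta^2,\qquad\re z_\ep+c_0(\im z_\ep)^2\ge\alpha+c_0\eta^2/8,\\
|z_\ep|\ge\tfrac34|\theta|,\qquad|(1/z_\ep)'|\le3|\theta|^{-2}.
\end{gathered}
\end{equation}
Let $\alpha_0=C_0+1$, and define for $s>0$
\begin{equation}\label{u}
u_\ep(s,y;g)=\frac1{2\pi i}\int_{\alpha_0-i\infty}^{\alpha_0+i\infty}e^{\theta s}R_g(z_\ep(\theta),y)d\theta.
\end{equation}
The term $g/z_\ep$ contributes $k_\ep(s)g(y)$ to this improper integral, where $k_\ep(s)=1-e^{-s/\ep}$ and $k_0=1$. The remainder $R_g(z_\ep)-g/z_\ep$ is holomorphic and bounded by $C|\theta|^{-2}$ on $\re\theta\ge\alpha_0$, and so is each of its $y$-derivatives. Thus $u_\ep$ and its $y$-derivatives are continuous and $O(e^{\alpha_0s})$, and the Laplace transform of $u_\ep$ is $R_g(z_\ep(\theta),y)$ for $\theta>\alpha_0$. In particular $u_0(s,y;g)=S_sg(y)$. By (\ref{resid}),
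\begin{equation}\label{duhamel}
Au_\ep(\cdot\,;g)=u_\ep(\cdot\,;Ag),\qquad u_\ep(\cdot\,;g)=k_\ep g+k_\ep*u_\ep(\cdot\,;Ag),
\end{equation}
with convolution in $s$. For $\ep>0$, iteration of (\ref{duhamel}) shows that $u=u_\ep(\cdot\,;g)$ is smooth on $[0,\infty)\times\R^d$ and that
\begin{equation}\label{telegraph}
\ep\,\partial_s^2u+\partial_su=Au,\qquad u(0,\cdot)=0,\qquad\ep\,\partial_su(0,\cdot)=g.
\end{equation}

Until the end of Proposition \ref{positive}, we fix $g\in C_b^\infty$ with $\inf g>0$. We begin with bounded values of $s$.

\begin{prop}\label{short}
For each $s_0>0$, we have $u_\ep(\cdot\,;g)>0$ on $(0,s_0]\times\R^d$ for all sufficiently small $\ep$.
\end{prop}
{\it Proof.}
Since $k_\ep$ is nondecreasing, (\ref{duhamel}) gives $u_\ep\ge k_\ep(s)(\inf g-Cs)$ for $s\le1$. This is positive on an interval $(0,s']$ independent of $\ep$. By Cauchy's estimate, $\sup_y|R_g(z_\ep(\theta),y)-R_g(\theta,y)|\to0$ as $\ep\to0$, for each $\theta$ on the line in (\ref{u}). Dominated convergence, applied to the remainder above, shows that $u_\ep\to S_sg$ uniformly on $[s',s_0]\times\R^d$. Finally, $S_sg\ge e^{-s\sup\lambda}\inf g$.
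\qed

\medskip
For large $s$ we use the splitting technique of Nummelin \cite{Num}. What matters in the next statement is that the base $2$ does not depend on $\Gamma$.

\begin{prop}\label{split}
For every $\Gamma\ge1$ there are $K\ge6\Gamma$ and $C$ with the following property. Let $\kappa$ be the uniform law on $[1/K,2/K]$. For each $y$ there are nonnegative measures $m_0,m_1,\dots$ on $[0,\infty)$ such that
$$S_tg(y)dt=\sum_{j\ge0}(\kappa^{*j}*m_j)(dt),\qquad\int e^{2\Gamma t}m_j(dt)\le C2^j.$$
\end{prop}
{\it Proof.}
Let $q_t(y,y')$ be the kernel of $S_t$. By the Gaussian lower bound \cite{Aronson}, $q_t(y,y')\ge ct^{-d/2}$ when $|y-y'|^2\le t\le1$. We consider kernels in $(dt,dy')$, and multiply them by composing in space and convolving in time. For nonnegative kernels, the norm $\|Q\|=\sup_y\int e^{2\Gamma t}Q(y;dt,\R^d)$ is submultiplicative. Put
$$Q(y;dt,dy')=Ke^{-Kt}q_t(y,y')dt\,dy'.$$
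Let $J$ be the kernel that takes no time and moves $y$ to a uniform point of the ball of radius $K^{-1/2}$ about $y$. We regard $\kappa$ as a kernel that does not move $y$, so that it commutes with all others. The lower bound gives $Q\ge\delta\kappa J$, where $\delta\in(0,1)$ does not depend on $K\ge2$. For large $K$, the kernel $Q'=Q-\delta\kappa J\ge0$ satisfies
$$\|Q'\|\le\frac K{K-2\Gamma}-\delta\le1-\frac\delta2.$$
Hence $U=\sum_{n\ge0}(Q')^n$ has norm at most $2/\delta$. By the semigroup property, $\sum_{n\ge1}Q^n=Kq_t(y,y')dt\,dy'$. Sorting the terms by the number of factors $\delta\kappa J$, we also get
$$\sum_{n\ge1}Q^n=(U-I)+\sum_{j\ge1}\kappa^j(\delta UJ)^jU.$$
Take $m_0=K^{-1}(U-I)g(y)$ and $m_j=K^{-1}(\delta UJ)^jUg(y)$ for $j\ge1$. The bound follows from $\|\delta UJ\|\le2$.
\qed

\medskip
Note that $\hat\kappa(z)=K(e^{-z/K}-e^{-2z/K})/z$. For $H>0$, $s\ge1$ and $r\ge0$, let $M=\lceil s\rceil$ and
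$$I_\ep(s,r)=\frac1{2\pi i}\int_{1-iH}^{1+iH}e^{\theta s-z_\ep(\theta)r}\,\hat\kappa(z_\ep(\theta))^Md\theta.$$
This number is real by symmetry.

\begin{lemma}\label{saddle}
Fix $\Gamma$ and $K$ as above. For every sufficiently large $H$ there are $\ep_1,s_1,C>0$ such that
$$I_\ep(s,r)\ge e^{-s}I_0(s,r)-Ce^{-\Gamma s},\qquad0\le\ep\le\ep_1,\ s\ge s_1,\ r\ge0.$$
\end{lemma}
{\it Proof.}
We require $\ep H^2\le1/2$, so that $\re z_\ep\ge1/2$ on the segment of integration. If $r>2(\Gamma+1)s$, then $|I_\ep|$ and $|I_0|$ are at most $He^{s-r/2}\le He^{-\Gamma s}$, and we are done.

Assume $r\le2(\Gamma+1)s$, and put $v=(s-r)/M$. The integrand is $G_\ep(\theta)^M$, where
$$G_\ep(\theta)=\exp(v\theta-\ep\theta^2r/M)\,\hat\kappa(\theta+\ep\theta^2).$$
The pair $(v,r/M)$ stays in a compact set, and all estimates below are uniform on that set. The function $G_\ep$ is positive on the real axis, and $|G_0(\alpha+i\eta)|\le G_0(\alpha)$. As $\ep\to0$, $G_\ep\to G_0$ locally uniformly with all derivatives.

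Let $\Theta=Ke^{\Gamma+2}$. We have $|G_0(\alpha+i\eta)|\le C/|\eta|$ for $|\alpha|\le2\Theta$. So, for $H$ large and then $\ep$ small, $|G_\ep(\alpha\pm iH)|\le e^{-\Gamma}$ for these $\alpha$. Cauchy's theorem gives
\begin{equation}\label{shift}
I_\ep(s,r)=\frac1{2\pi}\int_{-H}^HG_\ep(\alpha+i\eta)^Md\eta+O(e^{-\Gamma s}),\qquad|\alpha|\le2\Theta.
\end{equation}
If $v\le1/K+1/\Theta$, then $G_0(\Theta)\le eK/\Theta=e^{-\Gamma-1}$. If $v\ge2/K-1/\Theta$, the same bound holds for $G_0(-\Theta)$. In either case, (\ref{shift}) with $\alpha=\pm\Theta$ shows that $I_\ep$ and $I_0$ are $O(e^{-\Gamma s})$ for small $\ep$, and we are done.

Suppose now that $1/K+1/\Theta<v<2/K-1/\Theta$. Let $\kappa_\alpha(dt)=e^{-\alpha t}\kappa(dt)/\hat\kappa(\alpha)$. Then $(\log G_0)'(\alpha)$ is $v$ minus the mean of $\kappa_\alpha$. This mean is at most $1/K+1/(2\Theta)$ for $\alpha=2\Theta$, and at least $2/K-1/(2\Theta)$ for $\alpha=-2\Theta$. Hence, for small $\ep$, there is $\alpha\in(-2\Theta,2\Theta)$ with $G_\ep'(\alpha)=0$. Fix it, and let $\chi(\eta)=G_\ep(\alpha+i\eta)/G_\ep(\alpha)$.

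The ratio $G_0(\alpha+i\eta)/G_0(\alpha)$ is the characteristic function of $v-\xi$, where $\xi$ has law $\kappa_\alpha$. By compactness, the variance of $\kappa_\alpha$ is bounded above and away from zero. For the same reason, the modulus of this characteristic function is bounded away from one on each set $0<\eta_0\le|\eta|\le H$. The convergence of $G_\ep$ therefore gives, for small $\ep$,
$$\log\chi(\eta)=-\omega\eta^2/2+O(|\eta|^3)\ \mbox{ near }0,\qquad|\chi(\eta)|\le e^{-c\eta^2}\ \mbox{ for }|\eta|\le H,$$
where $\omega=(\log G_\ep)''(\alpha)\in[c,C]$. After the substitution $\eta\mapsto\eta/\sqrt M$, it follows that
$$\sqrt M\int_{-H}^H\chi(\eta)^Md\eta-\sqrt{2\pi/\omega}\to0\qquad(M\to\infty),$$
uniformly in the other parameters. We may also assume $G_\ep(\alpha)\ge e^{-1/2}G_0(\alpha)$. Using (\ref{shift}) with the same $\alpha$ for $\ep$ and for $0$, we get for large $s$
$$I_\ep\ge cM^{-1/2}e^{-M/2}G_0(\alpha)^M-Ce^{-\Gamma s},\qquad I_0\le HG_0(\alpha)^M+Ce^{-\Gamma s}.$$
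Since $cM^{-1/2}e^{-M/2}\ge He^{-s}$ for large $s$, the lemma follows.
\qed

\begin{prop}\label{positive}
For all sufficiently small $\ep$, we have $u_\ep(s,y;g)>0$ for all $s>0$ and $y\in\R^d$.
\end{prop}
{\it Proof.}
Let $\Gamma=\sup\lambda+4$, and take $K$ from Proposition \ref{split}. Choose $H$ so that Lemma \ref{saddle} applies, $c_0H^2/8>C_0+\Gamma$ and $H\ge12Ke^{\Gamma+1}$. Let $0\le\ep\le\ep_1$, where we decrease $\ep_1$ so that $\ep_1\le c_0/8$, $\ep_1H^2\le1/2$ and $\ep_1\Gamma\le1/4$.

We move the line in (\ref{u}) to the contour formed by

\smallskip
(i) the rays $\alpha=-\Gamma$, $|\eta|\ge H$;

(ii) the horizontal segments $-\Gamma\le\alpha\le1$, $\eta=\pm H$;

(iii) the vertical segment $\alpha=1$, $|\eta|\le H$.

\smallskip\noindent
This is allowed by (\ref{z}). Indeed, $z_\ep$ maps the part $|\eta|\ge H$ of the region crossed into $D$ and the remaining part into $\{\re z\ge1/2\}$, and the integrand tends to zero at infinity. For $s\ge1$, the rays contribute $O(e^{-\Gamma s})$. To see this, use (\ref{resid}) for $R_g-g/z_\ep$, and integrate the term $g/z_\ep$ by parts.

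On the rectangle $[-\Gamma,1]\times[-H,H]$ we have $\re z_\ep>-2\Gamma$. Hence
$$|\hat m_j(z_\ep)|\le C2^j,\qquad|\hat\kappa(z_\ep)|\le\min\{2,\ 4K/|z_\ep|\}.$$
In particular, $2|\hat\kappa(z_\ep)|<e^{-\Gamma-1}$ on (ii). The identity
$$R_g(z_\ep,y)=\sum_{j\ge0}\hat\kappa(z_\ep)^j\hat m_j(z_\ep)$$
holds near (iii) by Proposition \ref{split}, and therefore on (ii) by analytic continuation. We cut this sum at $M=\lceil s\rceil$.

The sum over $j<M$ is holomorphic on the rectangle and bounded by $C4^M$. Its integral over (ii) and (iii) can be moved to the side $\alpha=-\Gamma$, and so it is $O(4^se^{-\Gamma s})$. The sum over $j\ge M$ is $O(e^{-(\Gamma+1)M})$ on (ii), where it contributes $O(e^{-\Gamma s})$. On (iii) it equals $\hat\kappa(z_\ep)^M\hat m(z_\ep)$, with
$$m=\sum_{j\ge M}\kappa^{*(j-M)}*m_j.$$
The measure $m$ is nonnegative and does not depend on $\ep$. Its mass is at most $\int_0^\infty S_tg(y)dt\le\sup g/\inf\lambda$. Altogether,
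$$u_\ep(s,y;g)=\int I_\ep(s,r)m(dr)+O(e^{-(\Gamma-2)s}).$$
We use this both for $\ep$ and for $0$. By Lemma \ref{saddle}, for $s\ge s_1$,
$$u_\ep(s,y;g)\ge e^{-s}S_sg(y)-Ce^{-(\Gamma-2)s}\ge e^{-(\Gamma-3)s}(\inf g-Ce^{-s}).$$
This is positive for $s\ge s_0$, where $s_0$ is independent of $\ep$ and $y$. Proposition \ref{short} covers $s\le s_0$.
\qed

\medskip
We can now deduce Theorem \ref{th2}(1).

\begin{col}\label{density}
Let $\ep=1/(2\mu^2)$ and $p(x,y)=\mu^{-1}u_\ep(x/\mu,y;\lambda)$. For all sufficiently large $\mu$, the function $p$ has the properties in Theorem {\rm\ref{th2}(1)}.
\end{col}
{\it Proof.}
Write $u=u_\ep(\cdot\,;\lambda)$. Equation (\ref{wave}) is a rescaling of (\ref{telegraph}). Choose $C_1$ so that the four functions $C_1\lambda\pm A\lambda$ and $C_1\lambda\pm A^2\lambda$ have positive infimum. Apply Proposition \ref{positive} to them and to $\lambda$. By (\ref{duhamel}), for small $\ep$ and all $s>0$,
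$$u>0,\qquad|Au|\le C_1u,\qquad|A^2u|\le C_1u.$$
For fixed $s$, the function $u$ is thus a positive solution of a uniformly elliptic equation with a bounded zero-order coefficient. Harnack's inequality \cite[Theorem 8.20]{GT} gives $u(s,\cdot)\le Cu(s,y)$ on the ball of radius $2$ about $y$. The interior $L^q$ estimate \cite[Theorem 9.11]{GT} with $q>d$, applied to $Au$, bounds the $C^1$ norm of $Au$ on the ball of radius $1$ by $Cu(s,y)$. The interior Schauder estimate then gives $|\nabla_yu|+|\nabla_y^2u|\le Cu$.

For $\theta>\alpha_0$ we have $\int_0^\infty e^{-\theta s}u\,ds=R_\lambda(z_\ep(\theta),y)$, and the right side is holomorphic near $(0,\infty)$. The abscissa of convergence of the Laplace transform of a nonnegative function is a singular point \cite[Chapter II, Theorem 5b]{Widder}. So the identity holds for all $\theta>0$. Letting $\theta\downarrow0$ gives $\int_0^\infty u\,ds=\int_0^\infty S_t\lambda(y)dt=1$. Finally $\int_0^\infty|Au|ds\le C_1$, so (\ref{duhamel}) shows that $u$ and $\partial_su$ are bounded for each fixed $\ep$.
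\qed

\section{Realization theorem}\label{sec:3}
This section is independent of Section \ref{sec:2}, apart from the notation $S_t$. The time at which $x+B_t-\mu t$ reaches zero has a density $\gamma_x$, and
\begin{equation}\label{IG}
\gamma_x(t)=\frac x{\sqrt{2\pi t^3}}e^{-(x-\mu t)^2/(2t)},\qquad\int_0^\infty e^{-\psi(\theta)t}\gamma_x(t)dt=e^{-\theta x}\quad(\theta\ge0).
\end{equation}
We first describe $\mathcal C_\mu$. The transform relation in the next statement is that of \cite{JKZ,JKV}.

\begin{prop}\label{class}
A law belongs to $\mathcal C_\mu$ if and only if it has a density $f=\int\gamma_x\,\pi(dx)$ for a probability measure $\pi$ on $(0,\infty)$. This measure is determined by $\hat\pi(\theta)=\hat f(\psi(\theta))$. The class $\mathcal C_\mu$ is closed under mixtures and convolutions, and it increases with $\mu$.
\end{prop}
{\it Proof.}
We have
$$v^{-3/2}e^{\mu^2/(2v)}\gamma_x(1/v)=(2\pi)^{-1/2}xe^{\mu x}e^{-x^2v/2}.$$
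By Bernstein's theorem, (\ref{CM}) therefore means that
$$f(t)=\int\gamma_x(t)\pi(dx)+ct^{-3/2}e^{-\mu^2t/2}$$
for a nonnegative measure $\pi$ and some $c\ge0$. Since $\int f=1$, we must have $c=0$ and $\pi$ of mass one. The formula for $\hat\pi$ follows from (\ref{IG}). It shows that $\pi$ depends measurably on the law, which gives closure under mixtures. Closure under convolutions follows from $\gamma_x*\gamma_{x'}=\gamma_{x+x'}$. The last claim holds because $e^{c/v}$ is completely monotone for $c\ge0$.
\qed

\medskip
In a $\mu$-realization, the conditional density of $\tau-t$ given $\mathcal B_t$ is $\gamma_{X_t}$ on $\{\tau>t\}$. Conditioning on $\mathcal F_t\subset\mathcal B_t$ gives (\ref{filter}) and the necessity in Theorem \ref{th1}. The next proposition completes the proof of that theorem.

\begin{prop}\label{coupling}
A default model that satisfies the condition of Theorem {\rm\ref{th1}} is $\mu$-realizable.
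\end{prop}
{\it Proof.}
Let $\xi_t$ be the path of $(Y,N)$ stopped at $t$. By Proposition \ref{class}, there is a probability kernel $\pi_t(\xi_t,dx)$ on $[0,\infty)$ with
$$\int e^{-\theta x}\pi_t(\xi_t,dx)=E[e^{-\psi(\theta)(\tau-t)^+}|\mathcal F_t].$$
It equals $\delta_0$ if $N_t=1$, and it has no mass at $0$ if $N_t=0$. Let $\Pi_t(d\xi,dx)=P[\xi_t\in d\xi]\pi_t(\xi,dx)$. Let $P_t$ be the semigroup of Brownian motion with drift $-\mu$, stopped at $0$. We claim that
\begin{equation}\label{consistent}
E[\pi_t|\mathcal F_s]=\pi_sP_{t-s},\qquad s<t.
\end{equation}
Indeed, start this process from $\pi_s$. Its hitting time of $0$ has the conditional law of $(\tau-s)^+$ given $\mathcal F_s$. By the Markov property and (\ref{IG}), the Laplace transform of $\pi_sP_{t-s}$ is $E[e^{-\psi(\theta)(\tau-t)^+}|\mathcal F_s]$. This is also the transform of the left side.

Fix $n$ and let $t_k=k2^{-n}$. Take a pair $(\xi^0,X_0)$ of law $\Pi_0$, a Brownian motion $B$ and uniform variables $U_1,U_2,\dots$, all independent. Let $X_t=X_0+B_t-\mu t$, and let $\zeta$ be its hitting time of $0$. Suppose that $\xi^k$ has been constructed as a function of $\xi^0,X_0,B_{\cdot\wedge t_k},U_1,\dots,U_k$, and that $(\xi^k,X_{t_k\wedge\zeta})$ has law $\Pi_{t_k}$. By (\ref{consistent}), the law of $(\xi^k,X_{t_{k+1}\wedge\zeta})$ is the image of $\Pi_{t_{k+1}}$ under stopping the path at $t_k$. Disintegrate $\Pi_{t_{k+1}}$ over this image, and use $U_{k+1}$ to sample from the conditional law. This gives an extension $\xi^{k+1}$ of $\xi^k$ such that $(\xi^{k+1},X_{t_{k+1}\wedge\zeta})$ has law $\Pi_{t_{k+1}}$.

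The paths $\xi^k$ fit together into a copy of $(Y,\tau)$. For each $t\in2^{-n}\mathbf Z_+$, it has two properties:

\smallskip
(i) $\{\tau\le t\}=\{\zeta\le t\}$ almost surely;

(ii) $B_{t+\cdot}-B_t$ is independent of $(\xi_t,X_0,B_{\cdot\wedge t})$.

\smallskip\noindent
Let $P^n$ be the joint law of $(Y,\tau)$ and $(X_0,B)$. Its two marginals do not depend on $n$, so a subsequence converges weakly to a law $P^\infty$. Along this subsequence, the expectation of $\Phi(Y,\tau)\Psi(X_0,B)$ converges to its value under $P^\infty$ for all bounded Borel $\Phi$ and $\Psi$. This follows by approximating each factor by bounded continuous functions in $L^1$ of its fixed marginal. Both (i) and (ii) are expressed by such expectations, so they hold under $P^\infty$ for all dyadic $t$. By (i), $\tau=\zeta$. By (ii) and continuity, $B$ is a Brownian motion for the usual augmentation of the filtration generated by $(Y,N,X)$.
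\qed

\medskip
We turn to Theorem \ref{th3}. In a Cox model with a time-homogeneous Markov factor, the conditional density of $\tau-t$ on $\{\tau>t\}$ is $s\mapsto S_s\lambda(Y_t)$. So parts (1) and (2) follow from Theorem \ref{th1} and the next statement.

\begin{prop}
Under the assumptions of Theorem {\rm\ref{th3}(1)} or {\rm(2)}, the law $S_t\lambda(y)dt$ belongs to $\mathcal C_\mu$ for every $y$.
\end{prop}
{\it Proof.}
In case (1), the killed chain can be run on a Poisson clock of rate $\mu^2/2$. Its lifetime is then a mixture of convolution powers of the exponential law of that rate, and this exponential law satisfies (\ref{CM}).

In case (2), let $k=\frac12(\mu^2-2\lambda-|\nabla V|^2-\Delta V)\ge0$. Girsanov's theorem gives
$$S_t\lambda(y)=e^{-V(y)-\mu^2t/2}E\Big[e^{\int_0^tk(y+W_s)ds}(\lambda e^V)(y+W_t)\Big].$$
Expand the exponential of the integral in a series. This writes $S_t\lambda(y)$ as a superposition, with nonnegative weights, of convolutions in $t$ of the integrable functions
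$$f_w(t)=(2\pi t)^{-d/2}e^{-|w|^2/(2t)-\mu^2t/2},\qquad w\in\R^d\setminus\{0\}.$$
For $f_w$, the function in (\ref{CM}) is a multiple of $v^{(d-3)/2}e^{-|w|^2v/2}$. It is completely monotone when $d\le3$, and Proposition \ref{class} applies.
\qed

\medskip
The next two propositions give Theorem \ref{th3}(3).

\begin{prop}
In examples {\rm(a)} and {\rm(b)}, the law of $\tau$ belongs to no $\mathcal C_\mu$.
\end{prop}
{\it Proof.}
Let $F(z)=E[e^{-z\tau}]$, and suppose that $F(\psi(\theta))=\hat\pi(\theta)$ for a probability measure $\pi$. Since the classes increase, we may assume $\mu\ge2$.

(a) Let $T$ be the exit time of $W$ from the unit ball. Let $F_1$ be the transform of $\tau$ when the factor starts on the unit sphere. Then
$$F(z)-\frac2{z+2}=E[e^{-(z+2)T}]\Big(F_1(z)-\frac2{z+2}\Big).$$
On the sphere, $S_t\lambda\to3/2$ as $t\downarrow0$, so $zF_1(z)\to3/2$ as $z\to\infty$. Also, $E[e^{-w^2T/2}]$ is a constant multiple of $w^{d/2-1}/I_{d/2-1}(w)$, where $I_{d/2-1}$ is the modified Bessel function. It is therefore asymptotic to $cw^{(d-1)/2}e^{-w}$. Since $\mu\ge2$, the function $2/(\psi(\theta)+2)$ is the transform of a convolution $\pi'$ of two exponential laws, which has a bounded density. As $\sqrt{2\psi(\theta)+4}=\theta+\mu+o(1)$, we obtain
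\begin{equation}\label{focus}
\hat\pi(\theta)-\hat\pi'(\theta)\sim-c\,\theta^{(d-5)/2}e^{-\theta}\quad(\theta\to\infty),\qquad c>0,
\end{equation}
where $\hat\pi'$ is the transform of $\pi'$.

For $0<l<1$, the entire function $\int_{[0,l]}e^{\theta(l-x)}(\pi-\pi')(dx)$ is of exponential type. It is bounded on the left half-plane and, by (\ref{focus}), on the positive axis. By the Phragm\'en--Lindel\"of and Liouville theorems, it is constant. Hence $\pi=\pi'$ on $[0,1)$. Since $\pi\ge0$, the left side of (\ref{focus}) is then at least $-Ce^{-\theta}/\theta$. This contradicts (\ref{focus}) for $d\ge4$.

(b) Here $P[\tau>t]=e^{-2t-\sin t}$. The Fourier series of $e^{-\sin t}$ converges absolutely and has infinitely many nonzero terms. So $F$ is meromorphic, with poles at $-2+ik$ for infinitely many integers $k$. For large $|k|$, the equation $\psi(\theta)=-2+ik$ has a root with $\re\theta>0$. But $\hat\pi$ is holomorphic in that half-plane, which is a contradiction.
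\qed

\begin{prop}
Let $\tau$ be the hitting time of $0$ by $X_t=X_0+B_t+\int_0^tb_0(s)ds$, where $X_0>0$ and $b_0$ is progressively measurable with $|b_0|\le\mu$. There is $c=c(\mu)>0$ such that
$$P[\tau>t+2|\mathcal H]\ge c\,P[\tau>t+1|\mathcal H]$$
for every $t$ and every $\sigma$-field $\mathcal H\subset\mathcal B_t$. The models in {\rm(c)} violate this inequality.
\end{prop}
{\it Proof.}
Let $G_-(x)$ be the probability that $x+B_s-\mu s$ stays positive on $[0,2]$. Let $G_+(x)$ be the probability that $x+B_s+\mu s$ stays positive on $[0,1]$. By the reflection formula, both are comparable to $x\wedge1$. On $\{\tau>t\}$, comparison of paths gives
$$P[\tau>t+2|\mathcal B_t]\ge G_-(X_t)\ge cG_+(X_t)\ge cP[\tau>t+1|\mathcal B_t],$$
and we condition on $\mathcal H$.

In (c), the Cameron--Martin formula and the Cox--Ingersoll--Ross bond formula give
$$P[\tau>t+s|\mathcal F_t]=1_{\{\tau>t\}}e^{-l_0(s)-l_1(s)Z_t},$$
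with $Z_t=Y_t^2$ and $Z_t=Y_t$ respectively. In both cases $l_1$ is strictly increasing, and $Z_t$ is unbounded on $\{\tau>t\}$ for $t>0$. So the inequality fails for every $c>0$.
\qed

\section{Change of probability measure}\label{sec:4}
It remains to prove Theorem \ref{th2}(2) and (3). We use only (A) and the properties of $p$ listed in part (1). Let
$$\beta(x,y)=\sigma(y)^*\nabla_y\log p(x,y)\quad(x>0),\qquad\beta(0,y)=0.$$
Then $h=b+\sigma\beta$ is bounded and Lipschitz in $y$, uniformly in $x$. So (\ref{obs}) has a unique strong solution. Fix $T>0$, and put
\begin{gather*}
\widetilde W_t=W_t+\int_0^t\beta(X_{s\wedge\tau},Y_s)ds,\\
\rho_t=\exp\Big(\int_0^t\beta(X_{s\wedge\tau},Y_s)\cdot d\widetilde W_s-\frac12\int_0^t|\beta(X_{s\wedge\tau},Y_s)|^2ds\Big).
\end{gather*}
Let $d\widetilde P=\rho_T^{-1}dP$. Under $\widetilde P$ and up to time $T$, the law of $X$ is unchanged and $\widetilde W$ is a Brownian motion independent of $X$. The process $Y$ solves (\ref{Y}) with $\widetilde W$ in place of $W$, and these two processes generate the same augmented filtration $\mathcal G^Y_t$. Define a random measure on $(0,\infty)$ by
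$$\nu_t(\varphi)=\widetilde E[\rho_t1_{\{\tau>t\}}\varphi(X_t)|\mathcal G^Y_t],\qquad t\le T.$$

\begin{prop}\label{zakai}
We have $\nu_t(dx)=e^{-\Lambda_t}p(x,Y_t)dx$ and $\widetilde E[\rho_t|\mathcal G_t^Y]=1$.
\end{prop}
{\it Proof.}
Let $P^0_t$ be the semigroup of $X$ killed at $0$. Take $\varphi\in C_c^\infty(0,\infty)$, and put $\varphi_s=P^0_{t-s}\varphi$. This function is smooth, vanishes at $x=0$, and decays rapidly with its derivatives. It satisfies $\partial_s\varphi_s+\frac12\varphi_s''-\mu\varphi_s'=0$.

Apply It\^o's formula to $\rho_s\varphi_s(X_{s\wedge\tau})$ and condition on $\mathcal G_t^Y$. The integral against $B$ disappears, and the conditioning passes inside the integral against $\widetilde W$ \cite[Lemma 3.21]{BC}. We obtain the Zakai equation in the form
\begin{equation}\label{mild}
\nu_t(\varphi)=\int\varphi_0(x)p(x,y_0)dx+\int_0^t\nu_s(\beta(\cdot,Y_s)\varphi_s)\cdot d\widetilde W_s.
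\end{equation}

Next let $\Psi(s,y)=\int\varphi_s(x)p(x,y)dx$. We integrate by parts, using (\ref{wave}) and $\varphi_s(0)=p(0,y)=0$. This gives
$$\partial_s\Psi+A\Psi=0,\qquad\sigma^*\nabla_y\Psi=\int\varphi_s\beta p\,dx.$$
It\^o's formula for $e^{-\Lambda_s}\Psi(s,Y_s)$ now shows that $e^{-\Lambda_t}p(x,Y_t)dx$ also satisfies (\ref{mild}).

We compare the two solutions in $L^2(0,\infty)$. The second has squared norm at most $\sup p$. For the first, the density of $X_t$ is bounded by $\sup p$, so the Cauchy--Schwarz inequality gives
$$|\nu_t(\varphi)|^2\le(\sup p)\,\widetilde E[\rho_t^2|\mathcal G_t^Y]\,\|\varphi\|_{L^2}^2.$$
Hence their difference $\Delta_t$ lies in $L^2$, and $\widetilde E\|\Delta_t\|^2$ is bounded on $[0,T]$. Subtract the two equations, apply It\^o's isometry, and sum over an orthonormal basis of functions $\varphi\in C_c^\infty(0,\infty)$. Since $P^0_t$ is a contraction of $L^2$,
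$$\widetilde E\|\Delta_t\|^2\le\sup|\beta|^2\int_0^t\widetilde E\|\Delta_s\|^2ds.$$
Gronwall's lemma gives $\Delta_t=0$.

Finally, $\widetilde E[\rho_t|\mathcal G_t^Y]=1+\int_0^t\nu_s(\beta(\cdot,Y_s))\cdot d\widetilde W_s$. The integrand vanishes, because
$$\int_0^\infty\beta(x,y)p(x,y)dx=\sigma(y)^*\nabla_y\int_0^\infty p(x,y)dx=0.$$
Here the bound $|\nabla_yp|\le Cp$ justifies differentiation under the integral.
\qed

\medskip
We now finish the proof of Theorem \ref{th2}. Since $\widetilde E[\rho_T|\mathcal G_T^Y]=1$, the law of $Y$ on $[0,T]$ is the same under $P$ and $\widetilde P$. It is therefore the law of the diffusion (\ref{Y}). Let $t\le T$. On $\{\tau\le t\}$ we have $\rho_T=\rho_t$, and the increments of $\widetilde W$ after $t$ are independent of $\mathcal B_t$ under $\widetilde P$. By Bayes' formula,
$$P[\tau\le t|\mathcal G_T^Y]=\widetilde E[\rho_t1_{\{\tau\le t\}}|\mathcal G_t^Y]=1-\nu_t(1)=1-e^{-\Lambda_t}.$$
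As $T$ is arbitrary, this is (\ref{cox}), which proves part (2). On $\{\tau>t\}$ we have
$$E[\varphi(X_t)|\mathcal F_t]=\frac{\nu_t(\varphi)}{\nu_t(1)}=\int_0^\infty\varphi(x)p(x,Y_t)dx,$$
which proves part (3).
\qed

\medskip
The construction can be explicit. Let $d=1$, $\sigma=1$ and $b=V'$ with $V\in C_b^\infty$. Take $\mu>0$ with $\mu^2>\sup(V'^2+V'')$, and let $\lambda=\frac12(\mu^2-V'^2-V'')$. Then (\ref{wave}) becomes the classical wave equation for $e^{\mu x+V(y)}p$, and d'Alembert's formula gives
$$p(x,y)=e^{-\mu x-V(y)}\int_{y-x}^{y+x}\lambda(w)e^{V(w)}dw.$$
The bounds in Theorem \ref{th2}(1) are immediate, and the mass is one because $2\lambda e^V=(\mu^2-\partial^2)e^V$. So this formula is the exact filter of the model (\ref{X}), (\ref{obs}).

\end{document}
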